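# Distributed Agents Can Pool Their Noisy Observations Through the Global Reward

Claude

*Autonomous unpublished manuscript*

Abstract—**A team of $N$ agents chooses a joint action, and each member sees the resulting reward through its own noisy sensor. Agents that communicate can average out the sensor errors. We prove that, for fully informative rewards of bounded condition number, agents that neither communicate nor observe each other's actions can do so too. With $K$ actions per agent, common noise of level $\sigma_0$ and independent errors of level $\sigma$, their minimax regret is $(\sigma_0N+\sigma\sqrt N)\sqrt{KT}$ for long horizons $T$, up to factors polylogarithmic in $NK$. This matches a centralized learner that sees all $N$ observations. When the errors dominate, it is better by a factor $\sqrt N$, up to the same logarithms, than any method based on a single observation stream. The gain holds although, on the hardest instances, no single agent affects the reward enough to send one bit. The agents instead turn the unknown reward into a feedback amplifier, which they build while learning. For unequal teams we determine both the centralized and the distributed minimax regret, and hence when communication helps. We also prove that many rounds of feedback are necessary.**

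Index Terms—**Multi-agent learning, multi-armed bandits, global feedback, observation errors, reward informativeness, minimax regret.**

## I. Introduction

We study distributed agents that learn a joint action from global feedback. No agent sees its own contribution, the actions of the others, or any message. Each sees only a private noisy copy of the overall reward. Examples include classifiers whose outputs are fused into one decision and relays whose signals are combined at one receiver.

Xu, Tekin, Zhang and van der Schaar [1] formulated this problem and asked what is lost by forbidding communication. They proved that nothing is lost when all agents observe the same reward. With individual errors, they showed that UCB1 can fail, and they designed algorithms that tolerate the errors. The size of the loss in that case was left undetermined.

There is reason to expect a large loss. Communicating agents can average their observations and divide the error variance by $N$. With two arms each, they can then resolve reward differences as small as $\delta\approx\sigma/\sqrt{NT}$. At this scale an individual agent is invisible. If the other agents' actions are held fixed, changing all $T$ of its actions changes the law of any agent's observations by a Kullback–Leibler divergence of $O(T\delta^2/\sigma^2)=O(1/N)$. Acting alone, it can neither learn its better arm nor signal to a teammate.

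In this paper, we show that the team can nevertheless pool its observations. Let agent $n$ have $K_n$ arms and error level $\sigma_n$, let $\sigma_0$ be the level of the common noise, and put

$$\Gamma_d=\sigma_0\sum_n\sqrt{K_n}+\Big(\sum_nK_n\sigma_n^2\Big)^{1/2},\qquad \Gamma_c=\Big(\sigma_0+\Big(\sum_n\sigma_n^{-2}\Big)^{-1/2}\Big)\sum_n\sqrt{K_n}. \tag{1}$$

For a nonparametric class of fully informative rewards, we prove that **the minimax regret is $\Gamma_d\sqrt T$ without communication and $\Gamma_c\sqrt T$ with unlimited communication**, up to polylogarithmic factors that do not depend on $T$. The cost of common noise adds linearly over the agents, while the cost of individual errors adds in quadrature. For teams with equal $K_n$ and equal $\sigma_n$, we have $\Gamma_d=\Gamma_c$.

The algorithm rests on positive feedback. Suppose that each agent has a weak guess about which of two arms is better, and leans toward that arm in proportion to its last observation. The common part of the observations then adds coherently in the next reward, while the independent errors largely cancel. Repetition raises a faint signal until every agent can read it. These readings improve the guesses, and better guesses make a faster amplifier. We show that this process can start from random guesses.

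Section II reviews related work and Section III gives the model. Section IV presents the lower bounds. Section V builds the amplifier, Section VI uses it to compare pairs of arms, and Section VII gives the full algorithm and its regret. Section VIII concludes. The proofs are in the appendices.

## II. Related Works

The closest work is [1]. Its DisCo-FI algorithm uses a known bound on the gaps and has regret linear in $\sum_nK_n$ and logarithmic in time. Hidden actions with independent private rewards are also studied in [2], and in [3] for arm identification. Their guarantees do not improve with the number of observers. A pooling gain is obtained in [4] when actions are observable, by encoding estimates in actions. Its algorithm for hidden actions has no such gain.

Factored bandits [5] treat a similar reward structure for one learner with one observation stream, with bounds that depend on a condition number similar to ours. Cooperative bandit algorithms such as [6][7] benefit from many observers by exchanging messages. In collision models, messages can be sent through the rewards [8][9], but each sender must have a detectable effect. That fails in our regime.

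Several of our ingredients have precedents. Correlating a broadcast score with private random perturbations is the basis of simultaneous perturbation methods [10] and of beamforming with one-bit feedback [11]. There, every node receives the same score, and here the agents must create it. Boosting a weak bias by repeated noisy majorities appears in [12], breaking ties at random to reach consensus in [13], and linearizing a quantizer by dither in [14]. What is new is an amplifier built inside an unknown nonlinear reward, and the regret it attains. Table I summarizes the comparison.

| | [1][2][3], hidden actions | [4], observed actions | [6][7] | This work |
|---|---|---|---|---|
| No messages | Yes | Yes | No | Yes |
| Others' actions hidden | Yes | No | N/A | Yes |
| Gains from many observers | No | Yes | Yes | Yes |

TABLE I. Comparison with existing works.

## III. System Model

A random variable $X$ is *$s$-sub-Gaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all $\lambda$. We write $\|\cdot\|$ for the Euclidean norm and $a=b\pm e$ for $|a-b|\le e$. The letters $c,C$ denote absolute constants that may change between occurrences.

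Agent $n\in\{1,\dots,N\}$ has a set $\mathcal A_n$ of $K_n\ge2$ arms. Let $L=\sum_nK_n$. In slot $t\le T$ the agents select a joint arm $\boldsymbol a(t)$, and agent $n$ observes only

$$r_t^n=\mu(\boldsymbol a(t))+\xi_t+\epsilon_t^n .$$

The common noise $\xi_t$ is drawn afresh from a $\sigma_0$-sub-Gaussian law that may depend on $\boldsymbol a(t)$. The errors $\epsilon_t^n$ are $\sigma_n$-sub-Gaussian, with $\sigma_n>0$. They are i.i.d. over time, and independent across agents and of all other sources of randomness. Independence across agents is not assumed in [1]. An error shared by all agents belongs in $\xi_t$.

*Definition 1:* For $\kappa\ge1$, the reward $\mu$ is *$\kappa$-informative* if $\max\mu-\min\mu\le1$ and there are functions $f_n:\mathcal A_n\to\mathbb R$ such that, for all $n$, all $\boldsymbol a_{-n}$ and all $a,a'$ with $f_n(a)\ge f_n(a')$,

$$f_n(a)-f_n(a')\le\mu(a,\boldsymbol a_{-n})-\mu(a',\boldsymbol a_{-n})\le\kappa\,\big(f_n(a)-f_n(a')\big).$$

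This is the monotone class of fully informative rewards in [1, Sec. VI], with a condition number $\kappa$. Additive rewards have $\kappa=1$. A classifier chain $\mu=\prod_np_n(a_n)$ qualifies if its worst configuration has accuracy at least $1/\kappa$. Some such condition is needed, since chains can approximate the indicator of one joint arm, which takes order $\prod_nK_n$ slots to find.

The agents share a clock and know $T$, $\kappa$, the numbers of arms and the noise levels. They do not know $\mu$, the $f_n$, the gaps or the noise laws. The regret is

$$R(T)=T\max\mu-\mathbb E\sum_{t=1}^T\mu(\boldsymbol a(t)).$$

In a *distributed* algorithm each agent acts on its own observations and private random bits. In a *centralized* algorithm everything is shared. Let $R_d(T)$ and $R_c(T)$ be the corresponding minimax regrets over all $\kappa$-informative rewards and all admissible noise laws.

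## IV. Limits of Centralized and Distributed Implementation

The bounds in this section use additive rewards and Gaussian noise. They hold even if the agents share a random seed.

### A. Arbitrary algorithms

*Theorem 1:* If $T\ge\Gamma_d^2$, then

$$R_c(T)\ge\frac{\Gamma_c\sqrt T}{12},\qquad R_d(T)\ge\frac{\Gamma_d\sqrt T}{80\sqrt{\log_2L}} .$$

*Proof:* See Appendix A. ■

The two bounds differ because a distributed team cannot use the observations of an agent that has no effect on the reward.

### B. Algorithms that adapt rarely

An algorithm has *$r$ batches* if time is split in advance into $r$ intervals, and actions in each interval depend only on random seeds and on observations from earlier intervals.

*Theorem 2:* Let $N\ge2$, $K_n=2$, $\sigma_0=0$, $\sigma_n=\sigma$ and $T\ge\sigma^2N^2$. Every distributed algorithm with $r$ batches has worst-case regret at least

$$\frac{N^{1/(2r)}}{20\,r}\,\sigma\sqrt{NT}.$$

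*Proof:* See Appendix B. ■

Coming within a polylogarithmic factor of the centralized rate therefore takes $\Omega(\ln N/\ln\ln N)$ batches. Observations must pass through the reward repeatedly, as they do in the next section.

## V. Collective Amplification of the Global Feedback

In Sections V and VI, a *class* of $M$ agents with $\sigma$-sub-Gaussian errors is active, and all other agents hold fixed arms. We fix an integer

$$\Lambda\ge C_0\kappa^4\ln^2L,$$

where $C_0$ is a large absolute constant. A quantity is *negligible* if it is at most $(L\Lambda)^ce^{-\sqrt\Lambda}$. An event holds *w.h.p.* if it fails with negligible probability. Every union bound over such events has at most $(L\Lambda)^c$ terms. We choose $C_0$ last, so that every negligible quantity that arises is at most $e^{-\sqrt\Lambda/2}$. In particular, an $s$-sub-Gaussian variable is at most $2\Lambda^{1/4}s$ in absolute value w.h.p.

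### A. Description of the Algorithm

**Pairs and influences.** Each agent of the class holds a pair of arms $(a_n^+,a_n^-)$ and an amplitude $\alpha_n\in[0,1]$. The *gap* of the pair is $\delta_n=|f_n(a_n^+)-f_n(a_n^-)|$, and the agent's *influence* is $\theta_n=\alpha_n\delta_n/2$. The agents know a number $\nu>0$ with

$$\sigma_0\le\nu,\qquad\sigma\le\sqrt M\,\nu,\qquad\kappa\|\delta\|\le\nu. \tag{2}$$

To *play* $x\in[-1,1]^M$, each agent independently selects $a_n^+$ with probability $(1+\alpha_nx_n)/2$ and $a_n^-$ otherwise. Let $\bar\mu(x)$ be the expected reward and let $G(x)=(\bar\mu(x)-\bar\mu(-x))/2$. The function $G$ is odd and affine in each coordinate. On the whole cube, $\partial_nG$ has the sign of $\alpha_n(f_n(a_n^+)-f_n(a_n^-))$, and

$$\theta_n\le|\partial_nG|\le\kappa\theta_n. \tag{3}$$

Agent $n$ aims to estimate $g_n=\partial_nG(0)$. A *probe* is a fresh uniform vector in $\{\pm1\}^M$, of which each agent draws its own coordinate.

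**Parameters.** The inputs are guesses $w$ and $h$ for $\|\theta\|$ and $\|\theta\|_\infty$, with $w\le2\sqrt M\,h$. The *levels* are $k=\Lambda^{10},4\Lambda^{10},16\Lambda^{10},\dots$, ending with the first $k\ge\Lambda^{10}w^2/h^2$. Thus $k\le17M\Lambda^{10}$. Put

$$W=\Lambda w,\quad\eta=\frac w{\Lambda^{10}},\quad S_k=\frac{w\sqrt k}{\Lambda^{14}},\quad\tau_k=\frac{S_k}{\Lambda^{11}},\quad B_k=\Big\lceil\frac{\Lambda^{50}(\nu^2+\sigma^2/k)}{w^2}\Big\rceil .$$

**Measurement at $x$.** The class plays $x$ for $B_k$ slots and $-x$ for $B_k$ slots. Each agent records half the difference of its two average observations:

$$y_n=G(x)+\zeta+z_n. \tag{4}$$

Here $\zeta$ comes from the common noise and the random arm selections, and $z_n$ comes from agent $n$'s errors. By (2) and the bounded differences inequality, $\zeta$ is $w\Lambda^{-25}$-sub-Gaussian given the past. The $z_n$ are $\tau_k$-sub-Gaussian, and independent of each other, of $\zeta$ and of the past. We call $G(x)+\zeta$ the *common part* of $y$.

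**Echo.** Each agent holds a coefficient $v_n\in[-\frac12,\frac12]$ and an input $y_n$. There are $2\Lambda$ stages. In each, the class draws a probe $x$ and measures at the point with coordinates

$$\operatorname{clip}(y_n/S_k)\,v_n+\Lambda^{-8}x_n,$$

where clip truncates to $[-1,1]$. The result replaces $y_n$. Agent $n$ outputs the sign of its first value, counting the input, with $|y_n|\ge S_k/4$. It outputs $+1$ if there is none. All agents complete all stages.

**Read.** A read has two steps.

1. The class runs $\Lambda^2$ echoes with input $0$. Each agent multiplies its outputs in $\Lambda$ groups of $\Lambda$ to get signs $b_1,\dots,b_\Lambda$, and sets $U=W\sum_i2^{-i}b_i$.
2. The class measures at a probe $x$. Each agent adds $U$ and a private uniform variable on $[-\tau_k,\tau_k]$ to its result. The class runs an echo on these inputs, and each agent returns $W$ times its output.

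**Run$(w,h)$.** A run has three steps.

1. The class draws a probe $x$, sets $v=\Lambda^{-2}x$, and measures at $v$ using the first level. Agent $n$ *accepts* the run if $y_n\ge w/(8\Lambda^2)$. All agents continue whether or not they accept.
2. At each level $k$ in turn, the class performs $k$ reads with the current $v$. If their probes are $x^j$ and agent $n$'s returns are $\hat s_n^j$, it computes $Z_n=\sum_j\hat s_n^jx_n^j$. It then replaces $v_n$ by $Z_n/(\Lambda^7w\sqrt k)$, truncated to $[-\frac12,\frac12]$.
3. After the last level, agent $n$ outputs $\hat g_n=Z_n/k$.

The timetable is fixed in advance, and each agent uses only its own coordinates and observations.

### B. Analysis of the estimates

*Definition 2:* A vector $v\in[-\frac12,\frac12]^M$ is a *$k$-amplifier* if $G(uv)\ge\Lambda^4S_ku-\eta$ for all $u\in[0,1]$.

In the next two lemmas, assume that (2) holds, that $w/\Lambda\le\|\theta\|\le w$, and that $v$ is a $k$-amplifier.

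*Lemma 1:* Let an echo have input $y_n=s+z_n$, where $s$ is fixed and the $z_n$ are independent and $2\tau_k$-sub-Gaussian. W.h.p. all agents output the same sign, and this sign is $\operatorname{sgn}s$ if $|s|\ge\eta$. On input $0$, each sign is the common output with probability at least $1/11$.

*Proof:* See Appendix C. ■

*Lemma 2:* In a read with probe $x$, w.h.p. all agents return the same value. The first agent's return $\hat s$ satisfies $\mathbb E[\hat sx_n]=g_n\pm we^{-\sqrt\Lambda/2}$ for all $n$.

*Proof:* See Appendix D. ■

*Proposition 1:* Assume (2), $\|\theta\|\le w$ and $\|\theta\|_\infty\le h$. Then Run$(w,h)$ has the following properties.

1. W.h.p., if some agent accepts, then $\hat g_n=g_n\pm h/\Lambda^3$ for all $n$.
2. If $\|\theta\|\ge w/2$, then all agents accept with probability at least $1/11$.

Whether or not these assumptions hold, the run lasts at most $\Lambda^c\big((\nu^2+\sigma^2)/w^2+\nu^2/h^2+M\big)$ slots.

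*Proof:* See Appendix E. ■

The pooling gain is visible in the duration. A lone agent needs order $\sigma^2/h^2$ slots to reach precision $h$. Here $\sigma^2$ is divided by $w^2$, which is $Mh^2$ when all agents have influence $h$. Each level makes four times as many reads as the previous one, but its amplifier is twice as strong and tolerates four times the error variance.

## VI. A Learning Algorithm for Pairs of Arms

The influences are unknown and may be very unequal. We handle this by having the most influential agents reduce their amplitudes.

### A. Description of the Algorithm

A **duel** with budget $q\ge M$ starts with all $\alpha_n=1$. Put $h_0=\nu/\sqrt q$ and $w_0=(\nu+\sigma)/\sqrt q$. For $h=2^\Lambda h_0,2^{\Lambda-1}h_0,\dots,h_0$, the class does the following.

1. Let $i\ge0$ be least with $2^iw_0\ge\sqrt M\,h$. For $w=2^iw_0,2^{i-1}w_0,\dots,w_0$, perform Run$(w,h)$ $\Lambda$ times.
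2. An agent that accepted none of these runs *retires* by setting $\alpha_n=0$. It still follows the timetable.
3. Every other agent takes $\hat g_n$ from the first run it accepted, and halves $\alpha_n$ if $|\hat g_n|\ge h/4$. The first time it halves, it issues a *verdict of weight $h$*. The verdict names $a_n^+$ as the winner if $\hat g_n>0$, and $a_n^-$ otherwise.

Since $\sigma\le\sqrt M\nu$, every run has $w\le2\sqrt Mh$.

### B. Analysis of the verdicts

*Proposition 2:* A duel lasts at most $\Lambda^cq$ slots. If (2) holds and $\|\delta\|_\infty\le2^\Lambda h_0$, then w.h.p. both of the following hold.

1. Every verdict names the strictly better arm and has weight at most $3\kappa\delta_n$.
2. Whenever $d\ge2h_0$ satisfies
$$\sum_n\min(\delta_n,d)^2\ge\Lambda(\nu+\sigma)^2/q, \tag{5}$$
every agent with $\delta_n\ge d$ issues a verdict of weight at least $d/2$.

*Proof:* See Appendix F. ■

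By (5), an agent that plays a pair with a large gap helps all the others to resolve their pairs.

## VII. A Learning Algorithm for Fully Informative Rewards

With many arms, a random pair rarely has a large gap. Agents that find such a pair therefore store it and replay it to help the others. We call the resulting algorithm CoAmp, for collective amplification.

### A. Description of the Algorithm

**Phase.** Each agent has a set of active arms, one of which is its *incumbent*. Consider a class whose agents have at most $K$ arms, with $MK\le2L$. A phase with budget $Q\ge\Lambda^{10}MK$ has rounds $J=1,2,4,\dots$, ending with the power of two in $[2\Lambda K,4\Lambda K)$. Round $J$ consists of $J$ duels, each with budget $Q/J$.

Each agent begins the phase with a stored pair of weight $0$, consisting of its incumbent twice. Before every duel it flips a fair coin to choose a role.

- A *helper* uses its stored pair and ignores any verdict.
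- A *tester* pairs its incumbent with a uniformly random active arm. If it issues a verdict, the winner becomes its incumbent and the loser is marked. If the weight exceeds the stored weight, it stores this pair and weight.

At the end of the phase, all marked arms other than the incumbent become inactive.

**Classes.** Let $\sigma_{\max}=\max_{n\ge1}\sigma_n$. Round each $K_n$ up to a power of two. Round each $\sigma_n$ up to a value $2^{-i}\sigma_{\max}$ with $0\le i\le\lceil\log_2L\rceil$. Agents with the same rounded pair $(K,\sigma)$ form a class. There are at most $(2+\log_2L)^2$ classes.

**Epochs.** Initially all arms are active. In epoch $j=0,\dots,\lfloor\log_2T\rfloor$, the classes take turns to run one phase, while the other agents play their incumbents. The parameters are

$$\Lambda_j=\big\lceil C_0\kappa^4\ln^2(LT/2^j)\big\rceil,\qquad Q_j=2^j+2L\Lambda_j^{10},\qquad\nu_j=\sigma_0+\sigma/\sqrt M+\kappa2^{-j}.$$

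If necessary, epoch $j$ is padded to $2^j$ slots by playing incumbents. The algorithm stops at slot $T$.

### B. Analysis of regret

Let $D_n$ be the largest value of $\max f_n-f_n(a)$ over the active arms $a$ of agent $n$.

*Proposition 3:* A phase lasts at most $\Lambda^cQ$ slots. Suppose that at its start every active set contains a best arm, and that the class satisfies

$$\sigma_0\le\nu,\quad\sigma\le\sqrt M\nu,\quad\kappa\|D\|\le\nu,\quad\|D\|\le2^\Lambda\nu/\sqrt Q. \tag{6}$$

Then w.h.p. no best arm is removed and, for every $m\le M$, the $m$-th largest $D_n$ after the phase is at most

$$2\Lambda^3\sqrt{K/Q}\,\big(\nu+\sigma/\sqrt m\big). \tag{7}$$

*Proof:* See Appendix G. ■

*Theorem 3:* There are absolute constants $C,c$ such that, for every $\kappa$-informative reward, CoAmp has regret

$$R(T)\le C(\kappa\ln L)^c\,\Gamma_d\sqrt T+CL\,(\kappa\ln(LT))^c. \tag{8}$$

If $\Delta$ is the smallest positive value of $\max f_n-f_n(a)$ over all $n$ and $a$, then also

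$$R(T)\le C(\kappa\ln(LT))^c\Big(\frac{\sigma_0^2L+\max_nK_n\sigma_n^2}{\Delta}+L\Big). \tag{9}$$

Both bounds remain valid when $\sigma_1=\dots=\sigma_N=0$.

*Proof:* See Appendix H. ■

In (9), the individual errors of the whole team cost no more than those of its worst member, up to logarithmic factors.

*Corollary 1:* For all sufficiently large $T$, the minimax regrets $R_d(T)$ and $R_c(T)$ are within a factor $C(\kappa\ln L)^c$ of $\Gamma_d\sqrt T$ and $\Gamma_c\sqrt T$, respectively.

*Proof:* Theorems 1 and 3 give everything except the centralized upper bound. For that, give every agent the average of the observations with weights proportional to $\sigma_n^{-2}$. This has common noise of level at most $\sigma_0+(\sum_n\sigma_n^{-2})^{-1/2}$ and no individual errors, so (8) applies. ■

The value of communication is therefore $\Gamma_d/\Gamma_c$, up to these factors. By the Cauchy–Schwarz inequality, this ratio equals $1$ exactly when $K_n\sigma_n^4$ is the same for all agents. For such teams, the no-loss theorem of [1] survives individual errors up to polylogarithmic factors. For other teams it can fail. If $\sigma_0=0$, the error levels are equal, one agent has $N^2$ arms and the rest have two, then the ratio is of order $\sqrt N$.

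Table II compares four kinds of feedback. In its first row, agent $n$ observes $f_n(a_n)+\epsilon_t^n$, which gives $N$ separate bandit problems. At the same error level, a large team learns better from global feedback than from individualized feedback.

| Feedback | Communication | Minimax regret |
|---|---|---|
| Individualized | With or without | $\sigma N\sqrt{KT}$ |
| Global, one shared error | With or without | $\sigma N\sqrt{KT}$ |
| Global, independent errors | With | $\sigma\sqrt{NKT}$ |
| Global, independent errors | Without | $\sigma\sqrt{NKT}$ |

TABLE II. Additive rewards, $K$ arms per agent, error level $\sigma$ and no other noise, up to polylogarithmic factors.

## VIII. Conclusions

We determined the minimax regret of learning $\kappa$-informative rewards from global feedback with independent observation errors, both with and without communication. A balanced team needs no messages to benefit from all of its observations. The exponent $c$ given by our proof is well above 100, so the results describe growth rates and do not yet give a practical algorithm. We leave open whether the ratio $R_d/R_c$ is bounded for balanced teams, and whether pooling extends to partially informative rewards.

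## Appendix A: Proof of Theorem 1

We apply the argument of [15] to each agent of a coalition $I$. Put $\sigma_I^2=\sigma_0^2+(\sum_{n\in I}\sigma_n^{-2})^{-1}$ and $\varepsilon_n=\frac12\sigma_I\sqrt{K_n/T}$. Take Gaussian noise and

$$\mu(\boldsymbol a)=\sum_{n\in I}\varepsilon_n\mathbf 1\{a_n=b_n\},$$

with independent uniform $b_n\in\mathcal A_n$. By Cauchy–Schwarz, $\sum_{n\in I}\varepsilon_n\le\Gamma_d/(2\sqrt T)\le1$.

Agents outside $I$ affect neither the reward nor the observations of $I$. It therefore suffices to bound the regret of a centralized algorithm for $I$. Shifting the mean reward by $\varepsilon$ changes the law of one slot of its observations by a divergence of $\varepsilon^2/(2\sigma_I^2)$.

Fix $n\in I$ and the other $b_i$. Let $T_b$ count the plays of arm $b$ by agent $n$. Let $\mathbb E_b$ refer to $b_n=b$, and let $\mathbb E_0$ refer to the reward with agent $n$'s term deleted. The chain rule and Pinsker's inequality give

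$$\mathbb E_bT_b\le\mathbb E_0T_b+T\sqrt{\varepsilon_n^2\,\mathbb E_0T_b/(4\sigma_I^2)}.$$

The average over $b$ is at most $T/K_n+T/4\le3T/4$. Hence the average regret is at least

$$\tfrac18\,\sigma_I\sum_{n\in I}\sqrt{K_nT}. \tag{10}$$

Taking all agents proves the centralized bound. It also gives $R_d(T)\ge\frac18\sigma_0\sum_n\sqrt{K_nT}$.

Now let $V=\sum_nK_n\sigma_n^2$. The agents with $K_n\sigma_n^2>V/L$ contribute at least $V/2$, and for them $\sqrt{K_n}\sigma_n^2\in[V/L^2,V]$. Split them into at most $3\log_2L$ groups, in each of which $\sqrt{K_n}\sigma_n^2$ lies in an interval $[u,2u]$. Some group $I$ has $V_I:=\sum_{n\in I}K_n\sigma_n^2\ge V/(6\log_2L)$. For this group,

$$\sum_{n\in I}\sqrt{K_n}\ge V_I/(2u),\qquad\sum_{n\in I}\sigma_n^{-2}\le V_I/u^2.$$

So (10) is at least $\sqrt{V_IT}/16$. Averaging the two bounds on $R_d(T)$ completes the proof. ■

## Appendix B: Proof of Theorem 2

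Let $\beta=N^{1/r}/(12r^2)$. If $\beta\le1$, the claim follows from (10) with all agents, so assume $\beta>1$. Label the arms $\pm1$ and let $\mu(\boldsymbol a)=\varepsilon\sum_nb_na_n$, with independent uniform signs $b_n$ and $\varepsilon=\sigma\sqrt{\beta/(NT)}$. The range of $\mu$ is at most $1$. Take Gaussian errors and condition on all random seeds.

Put $s_t=\mu(\boldsymbol a(t))$, and let $A_j=\sigma^{-2}\sum_t\mathbb Es_t^2$, where the sum is over the first $j$ batches. Add a passive observer, numbered $0$, with its own independent errors. Let $Y_n^i$ be the observations of $n$ in batch $i$.

Fix $t$ in batch $j+1$, and write $a_n(t)=\pi_n(Y_n^1,\dots,Y_n^j)$. For $0\le i\le j$ define

$$X_i=\varepsilon\sum_nb_n\,\pi_n(Y_n^1,\dots,Y_n^i,Y_0^{i+1},\dots,Y_0^j).$$

Let $V_0=X_0$. For $i\ge1$, let $V_i$ be $X_i$ minus the average of $X_{i-1}$ over the observer's errors in batch $i$. Averaging $\sum_{i=0}^jV_i$ over all of the observer's errors gives $X_j=s_t$.

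Consider the reference law in which $Y_0^1,\dots,Y_0^j$ are replaced by pure noise, independent of everything else. The true law has divergence $A_j/2$ from it. Under the reference law, each $V_i$ is conditionally a sum of $N$ independent centered terms, each with range $2\varepsilon$:

- For $i=0$, condition on the observer's data and use the signs $b_n$.
- For $i\ge1$, condition also on $b$ and on all batches before $i$. This fixes the values $s_t$ in batch $i$. The vectors $Y_n^i$, $n\ge1$, are then independent, each with the law over which $X_{i-1}$ was averaged.

So $V_i$ is $\varepsilon\sqrt N$-sub-Gaussian under the reference law, and $\exp(V_i^2/(4N\varepsilon^2))$ has mean at most $\sqrt2$ there. The variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ gives $\mathbb EV_i^2\le2N\varepsilon^2(1+A_j)$ under the true law. Therefore $\mathbb Es_t^2\le2r^2N\varepsilon^2(1+A_j)$, and

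$$1+A_{j+1}\le(1+2r^2\beta)(1+A_j)\le3r^2\beta\,(1+A_j).$$

Thus $A_r\le N/4$, and $\mathbb E\sum_ts_t\le\sigma\sqrt{TA_r}\le\frac12\sigma\sqrt{NT}$. The optimal total reward is $\sigma\sqrt{\beta NT}$. So the average regret is at least $\frac12\sigma\sqrt{\beta NT}$. ■

## Appendix C: Proof of Lemma 1

We first record three consequences of (3).

*Lemma 3:* Fix $p\in[-\frac12,\frac12]^M$ and let $x$ be a probe.

(a) If the $e_n$ are independent and $s$-sub-Gaussian, then some $\kappa s\|\theta\|$-sub-Gaussian variable equals $G(p+e)-G(p)$ whenever $p+e\in[-1,1]^M$.

(b) W.h.p., $|\nabla G(p)\cdot x|\le\sqrt\Lambda\|\theta\|$ and, simultaneously for all $|u|\le1/\Lambda$,
$$G(p+ux)=G(p)+u\nabla G(p)\cdot x\pm u^2\Lambda\|\theta\|.$$

(c) Each of the events $\nabla G(p)\cdot x\ge\|\theta\|/2$ and $\nabla G(p)\cdot x\le-\|\theta\|/2$ has probability at least $3/32$.

*Proof:* (a) Change the coordinates one at a time. The $n$-th increment is $e_n$ times $\partial_nG$ at a point that depends only on $e_1,\dots,e_{n-1}$. Truncating that point to the cube bounds this coefficient by $\kappa\theta_n$. The resulting martingale has the stated property.

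(b) Write $G(p+ux)=\sum_du^dP_d(x)$, where $P_d(x)=\sum_{|I|=d}\partial_IG(p)\prod_{n\in I}x_n$. Let $X$ have independent $\pm1$ coordinates with means $p_n$. By orthogonality and (a),

$$\sum_{I\ne\emptyset}(\partial_IG(p))^2\prod_{n\in I}(1-p_n^2)=\operatorname{Var}G(X)\le\kappa^2\|\theta\|^2.$$

Hence $\mathbb EP_d^2\le(4/3)^d\kappa^2\|\theta\|^2$ for $d\ge1$. The hypercontractive inequality [16, Thm. 9.21] states that $(\mathbb E|P|^\ell)^{1/\ell}\le(\ell-1)^{d/2}(\mathbb EP^2)^{1/2}$ for $\ell\ge2$ and every polynomial $P$ of degree $d$ in uniform signs. Take $\ell=\sqrt\Lambda$. By Markov's inequality, $|P_d|\le(4\Lambda^{1/4})^d\kappa\|\theta\|$ except with probability $e^{-d\sqrt\Lambda}$. The case $d=1$ and the sum over $d\ge2$ give the two claims.

(c) The variable is symmetric, has variance at least $\|\theta\|^2$, and has fourth moment at most three times its squared variance. Apply the Paley–Zygmund inequality to its square. ■

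We now prove Lemma 1. Write $S=S_k$, and note that $S\ge\Lambda\eta$. Let $s_i$ be the common part after $i$ stages, with $s_0=s$. W.h.p. all private parts $z_n$, at all stages, are at most $S/8$ in absolute value.

Suppose $|s_i|\le S/2$. Then no agent clips, and the next measurement is at $p+\Lambda^{-8}x$, where $p_n=(s_i+z_n)v_n/S$. The variables $z_nv_n/S$ are independent of $s_i$ and $\Lambda^{-11}$-sub-Gaussian. So Lemma 3(a) gives $G(p)=G(s_iv/S)\pm\eta$ w.h.p. By Lemma 3(b) and (4), w.h.p.

$$s_{i+1}=G(s_iv/S)+\Lambda^{-8}\nabla G(p)\cdot x\pm3\eta, \tag{11}$$

and the middle term is at most $\Lambda^3\eta$ in absolute value. There are two cases.

If $\eta\le|s_i|\le S/2$, then Definition 2 and the oddness of $G$ give
$$\operatorname{sgn}(s_i)\,s_{i+1}\ge\Lambda^4|s_i|-(\Lambda^3+4)\eta\ge2|s_i|.$$

If $|s_i|<\eta$, we use Lemma 3(c). With conditional probability at least $3/32$, the middle term of (11) has the same sign as the first and has size at least $\Lambda\eta/2$. Then $|s_{i+1}|\ge\eta$. On input $0$ the first term vanishes, so this holds for each sign.

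Thus w.h.p. $|s_i|\ge\eta$ for some $i\le\Lambda$. From then on the common part keeps its sign and at least doubles until it exceeds $S/2$. This takes at most $\log_2(S/\eta)+1\le\Lambda$ further stages, and by then every agent has decided. An agent decides at stage $i$ only if $|s_i|\ge S/8\ge\eta$, and it then outputs $\operatorname{sgn}s_i$. All claims follow, since $3/32>1/11$. ■

## Appendix D: Proof of Lemma 2

The echoes in step 1 are independent and, by Lemma 1, w.h.p. unanimous. The first agent's signs $b_i$ are independent, with means at most $(9/11)^\Lambda$ in absolute value. Up to negligible total variation, all agents therefore hold the same $U$, uniform on the midpoints of $2^\Lambda$ equal subintervals of $[-W,W]$. Lemma 1 then shows that the returns agree w.h.p.

Because of the private uniform variables, moving $U$ by at most $2^{-\Lambda}W$ changes the law of the input by at most $M2^{-\Lambda}W/\tau_k$ in total variation. This is negligible, so we may take $U$ uniform on $[-W,W]$.

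Let $\psi(s)$ be the first agent's mean output in the last echo when the common part of the input is $s$. The private parts and all later randomness are independent of $(x,\zeta,U)$. So the conditional mean of the output given these variables is $\psi(G(x)+\zeta+U)$. By Lemma 1, $\psi(s)=\operatorname{sgn}s\pm\varepsilon$ for $|s|\ge\eta$, with $\varepsilon$ negligible. For $|s|\le W/2$ it follows that

$$W\,\mathbb E\psi(s+U)=\frac12\int_{s-W}^{s+W}\psi=s+\frac12\int_{-\eta}^{\eta}\psi\ \pm\varepsilon W.$$

The last integral does not depend on $s$.

Now put $s=G(x)+\zeta$. This is $2\kappa w$-sub-Gaussian by Lemma 3(a), so the event $|s|>W/2$ contributes a negligible multiple of $w$. Multiply by $x_n$ and take expectations. The claim follows from $\mathbb Ex_n=0$, $\mathbb E[\zeta\mid x]=0$ and $\mathbb E[G(x)x_n]=g_n$. ■

## Appendix E: Proof of Proposition 1

*Duration.* There are at most $\Lambda$ levels. Level $k$ takes at most $\Lambda^ckB_k$ slots, and $k\le\Lambda^{10}(1+4w^2/h^2)$. This gives the stated bound.

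*The first amplifier.* Let $g=\nabla G(0)$. By Lemma 3(b), w.h.p. $|g\cdot x|\le\sqrt\Lambda\|\theta\|$ and

$$G(uv)=u\Lambda^{-2}(g\cdot x\pm w/\Lambda)\quad\text{for all }u\in[0,1].$$

By (4), w.h.p. every agent measures $y_n=\Lambda^{-2}(g\cdot x\pm2w/\Lambda)$. If $\|\theta\|\ge w/2$, then $g\cdot x\ge w/4$ with probability at least $3/32$. This proves claim 2.

If any agent accepts, then $g\cdot x\ge w/9$. It follows that $\|\theta\|\ge w/\Lambda$ and that $G(uv)\ge uw/(10\Lambda^2)\ge uw/\Lambda^5$. So $v$ is a $\Lambda^{10}$-amplifier.

*Estimates at level $k$.* Suppose that $\|\theta\|\ge w/\Lambda$, and condition on a $k$-amplifier $v$. The $k$ reads are i.i.d. and w.h.p. unanimous, so we work with the first agent's returns $\hat s^j\in\{\pm W\}$. Put $Z^j=\sum_{i\le j}\hat s^ix^i$. Lemma 2 and Hoeffding's inequality give, w.h.p.,

$$Z_n^j=jg_n\pm\Lambda^2w\sqrt k\quad\text{for all }n\text{ and }j\le k. \tag{12}$$

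At the last level $\sqrt k\ge\Lambda^5w/h$, and (12) is claim 1. It remains to show that the new vector is w.h.p. a $4k$-amplifier.

*The next amplifier.* Let $\gamma=1/(\Lambda^7w\sqrt k)$. Since $\theta_n\le\min(w,h)$, every level has $\sqrt k\,\theta_n\le2\Lambda^5w$. So (12) gives $\|\gamma Z^j\|_\infty\le1/\Lambda$ for all $j$. No truncation occurs, and the new vector is $v'=\gamma Z^k$.

Fix $u\in[0,1]$, and put $p_j=u\gamma Z^j$ and $X_j=\hat s^j\,\nabla G(p_{j-1})\cdot x^j$. If $p_{j-1}\notin[-\frac12,\frac12]^M$, which (12) excludes, use $0$ in place of $p_{j-1}$ to define $X_j$. Lemma 3(b) is uniform in the step size, so it applies although $\hat s^j$ depends on $x^j$. W.h.p., for all $j$,

$$G(p_j)-G(p_{j-1})\ge u\gamma X_j-(u\gamma W)^2\Lambda w\ge u\gamma\,(X_j-w^2\Lambda^{-9}).$$

Each $\partial_nG$ has constant sign. By Lemma 2 and (3), the conditional mean of $X_j$ is therefore at least

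$$\|\theta\|^2-\kappa\sqrt M\,w^2e^{-\sqrt\Lambda/2}\ge w^2/(2\Lambda^2).$$

Also $|X_j|=W|\nabla G(p_{j-1})\cdot x^j|$, so $X_j$ minus its conditional mean is conditionally $C\kappa Ww$-sub-Gaussian. By Azuma's inequality, w.h.p. these differences sum to at most $\Lambda^2w^2\sqrt k\le kw^2/\Lambda^3$ in absolute value. Summing over $j$ gives

$$G(uv')\ge\frac{u\gamma kw^2}{4\Lambda^2}=\frac{uw\sqrt k}{4\Lambda^9}\ge u\Lambda^4S_{4k}.$$

Take a union bound over the multiples $u$ of $1/(M\Lambda^{11})$. The map $u\mapsto G(uv')$ is $\kappa\sqrt M\,w$-Lipschitz, so rounding $u$ up to this grid loses at most $\eta$. Hence $v'$ is a $4k$-amplifier, and induction over the levels finishes the proof. ■

## Appendix F: Proof of Proposition 2

A duel has $O(\Lambda^3)$ runs. Each lasts at most $\Lambda^cq$ slots by Proposition 1, because $w\ge w_0$, $h\ge h_0$ and $q\ge M$.

We show by induction that w.h.p. $\|\theta\|_\infty\le h$ at the start of step $h$. This holds initially. Given it, the first $w$ tried is at least $\|\theta\|$. There are two cases.

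- If $\|\theta\|\ge w_0$, some $w$ in the list has $w/2\le\|\theta\|\le w$. W.h.p. all agents accept one of its $\Lambda$ runs, and no agent retires.
- If $\|\theta\|<w_0$, every $w$ in the list is at least $\|\theta\|$.

In both cases, the first run that an agent accepts has $w\ge\|\theta\|$, so its estimate is $g_n\pm h/\Lambda^3$. An agent with $\theta_n>h/2$ therefore halves its amplitude or retires. This completes the induction.

An agent that halves at step $h$ has $|g_n|\ge h/5$, and $\hat g_n$ has the sign of $g_n$. By (3), $\delta_n/2\ge\theta_n\ge h/(5\kappa)$ before the halving. This proves claim 1.

Now assume (5), and consider a step $h\ge d/2$ before which no agent has retired. An agent that halved at an earlier step $h'\ge2h$ was left with influence at least $h'/(10\kappa)$. Hence every agent has

$$\theta_n\ge\min\big(\delta_n/2,\ h/(5\kappa)\big)\ge\min(\delta_n,d)/(10\kappa).$$

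By (5), $\|\theta\|\ge\sqrt\Lambda\,w_0/(10\kappa)\ge w_0$. So no agent retires at this step either.

Finally, if $\delta_n\ge d$, there is a step with $h/2<\delta_n/2\le h$, and this $h$ is at least $d/2$. Agent $n$ issues its verdict at this step or earlier. This proves claim 2. ■

## Appendix G: Proof of Proposition 3

There are at most $\Lambda$ rounds, each lasting at most $\Lambda^cQ$ slots. Every pair played has $\delta_n\le D_n$, so by (6) Proposition 2 applies to every duel. We work on the event that its conclusions always hold. Then incumbents only improve, and no best arm is marked.

Fix $m$, and put $d=\Lambda^3\sqrt{K/Q}\,(\nu+\sigma/\sqrt m)$. If fewer than $m$ agents start with $D_n\ge2d$, then (7) already holds. Otherwise let $I$ be a set of $m$ such agents. For $n\in I$, any incumbent differs in $f_n$ by at least $d$ from the best or the worst active arm. So in each duel, given the past, the agents of $I$ independently test a pair of gap at least $d$, each with probability at least $1/(2K)$. These events dominate an i.i.d. Bernoulli array, to which Chernoff bounds apply.

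*Claim:* W.h.p., in every duel, every pair of gap at least $d$ receives a verdict of weight at least $d/2$.

We use induction on the round $J$. Since $J<4\Lambda K$, we have $d\ge2h_0$. Put $\rho=Jm/K$. Because $\nu+\sigma\le\sqrt m\,(\nu+\sigma/\sqrt m)$, the right side of (5) is at most $\rho d^2/\Lambda^5$.

If $\rho\le\Lambda^5$, a single pair of gap at least $d$ ensures (5). Suppose that $\rho>\Lambda^5$. It is then enough that the duel contains $\rho/\Lambda^4$ pairs of gap at least $d/(6\kappa)$.

For $J=1$, the testers in $I$ supply at least $\rho/4$ such pairs w.h.p.

For $J>1$, each agent of $I$ tested a pair of gap at least $d$ during round $J/2$ with probability at least $1-e^{-J/(4K)}\ge J/(8\Lambda K)$. So w.h.p. at least $\rho/(16\Lambda)$ agents did. By the induction hypothesis, their stored weights are at least $d/2$. By claim 1 of Proposition 2, their stored pairs have gap at least $d/(6\kappa)$. In each duel of round $J$, w.h.p. at least a quarter of them are helpers. As $\rho/(64\Lambda)\ge\rho/\Lambda^4$, the claim follows.

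Each half of the last round has at least $\Lambda K$ duels. So w.h.p. every agent tests each of its active arms in each half. By the claim, after the first half every incumbent is less than $d$ below the best arm. In the second half, every arm that is at least $2d$ below the best is then marked. Thus all agents end with $D_n<2d$. A union bound over $m$ completes the proof. ■

## Appendix H: Proof of Theorem 3

Call an epoch *successful* if the conclusion of Proposition 3 holds for every class. We first check that (6) holds as long as all earlier epochs were successful. Its first two conditions follow from the definition of $\nu_j$. In epoch $0$, the other two hold because $\sum_nD_n\le\max\mu-\min\mu\le1$ and $\nu_0\ge\kappa$.

After a successful epoch $j$, summing (7) over a class and using $\sigma\le\sqrt M\nu_j$ gives

$$\sum_nD_n\le6\Lambda_j^3M\nu_j\sqrt{K/Q_j},\qquad\kappa\|D\|\le\Lambda_j^4\nu_j\sqrt{MK/Q_j}\le\nu_j/\Lambda_j. \tag{13}$$

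We have $\nu_{j+1}\ge\nu_j/2$, $Q_{j+1}\le2Q_j$ and $\Lambda_j\le5\Lambda_{j+1}$. So (13) implies (6) for epoch $j+1$. It follows that epoch $j$ is the first unsuccessful epoch with probability at most $e^{-\sqrt{\Lambda_j}/2}\le2^j/T$. This choice of confidence levels follows [17].

A joint arm made of active arms loses at most $\kappa\sum_nD_n$, where the sum is over all agents. There are at most $\Lambda_j$ classes, and the rounding gives $\sum_{\text{classes}}MK\sigma^2\le9\sum_nK_n\sigma_n^2$. By Cauchy–Schwarz,

$$\sum_{\text{classes}}M\nu_j\sqrt K\le3\sqrt{\Lambda_j}\,\Gamma_d+2\kappa2^{-j}L.$$

If epochs $0,\dots,j$ are successful, every later slot therefore loses at most

$$\ell_{j+1}=\min\big\{1,\ \Lambda_j^5\,2^{-j/2}(\Gamma_d+2^{-j}L)\big\}.$$

This remains true after a later failure, because agents play only active arms and active sets never grow. Put $\ell_0=1$. Epoch $j$ lasts at most $\Lambda_j^cQ_j$ slots, so

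$$R(T)\le\sum_j\ell_j\Big(\Lambda_j^cQ_j+T\cdot\frac{2^j}T\Big)\le\sum_j\Lambda_j^{c'}\big(\Gamma_d2^{j/2}+L\big)$$

for an absolute constant $c'$. With $i=\lfloor\log_2T\rfloor-j$, we have $\Lambda_j\le C\kappa^4(i+2)^2\ln^2L$ and $2^{j/2}\le2^{-i/2}\sqrt T$. Summing over $i$ proves (8).

For (9), bound (7) by $A_m+A'$, where

$$A_m=2\Lambda_j^3\sqrt{K/2^j}\,(\sigma_0+2\sigma/\sqrt m),\qquad A'=2\Lambda_j^3\sqrt{K/2^j}\,\kappa2^{-j}.$$

Each $D_n$ is either $0$ or at least $\Delta$. So the $m$-th largest is at most $2A'+4A_m^2/\Delta$. Sum over $m$ and over the classes, using $K\sigma^2\le8\max_nK_n\sigma_n^2$. This shows that we may instead take

$$\ell_{j+1}=\min\Big\{1,\ \Lambda_j^c\,2^{-j}\Big(\frac{\sigma_0^2L+\max_nK_n\sigma_n^2}{\Delta}+L\Big)\Big\}.$$

The same sum over epochs proves (9). No step used $\sigma>0$. ■
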